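# Exponential Effective-length and Non-Hölder Capacity for an Interference Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari, Shirani and Pradhan gave three-user interference channels with feedback whose optimal codes, they argued, have an effective length that is finite and larger than one. Their argument uses the continuity of capacity in a noise parameter. It quantifies neither this continuity nor the effective length. We show how unfavorable both can be in their model. We construct a three-user interference channel with finite alphabets in which each transmitter has feedback from its own receiver, and one feedback bit is flipped with probability $\epsilon$. Its average-error capacity drops by $\Theta(1/\log(1/\epsilon))$, so it is not Hölder continuous with any exponent. At $\epsilon=0$, the effective length needed to come within $\gamma$ of capacity is $2^{\Theta(1/\gamma)}$. The reason is that the channel forces good codes to combine parities of the feedback over disjoint time windows, and to repeat this on many scales.

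## I. Introduction

Long codes are efficient at covering and packing, but they destroy the correlation between distributed terminals. This goes back to Gács and Körner [2] and Witsenhausen [3]. Dueck [4] and Wagner, Kelly and Altuğ [5] used sources with an almost common part to show that standard single-letter schemes are sub-optimal. Shirani and Pradhan [6] and Padakandla [7] designed codes of fixed blocklength for such sources. Shirani and Pradhan [8] introduced the *effective length* of an encoder to measure the trade-off.

The work closest to ours is that of Heidari, Shirani and Pradhan [1], who carried these ideas to the three-user interference channel with feedback (IC-FB). In their first example, two transmitters learn noise sequences that differ in a fraction $\epsilon$ of the positions. Lemma 2 of [1] states that the resulting rate loss vanishes with $\epsilon$. Theorem 2 of [1] states that near-optimal codes have an effective length between one and an unspecified constant.

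It is natural to hope for polynomial bounds in both statements. A block of length $N$ is disturbed with probability at most $N\epsilon$. If such blocks come within a power of $1/N$ of capacity, as they do for familiar memoryless channels, the loss is at most a power of $\epsilon$. Without feedback the loss is always $O(\epsilon\log(1/\epsilon))$ (Remark 1).

We show that no polynomial bounds hold for the model of [1]. We give one explicit IC-FB for which the following hold.

1. The rate loss is $\Theta(1/\log(1/\epsilon))$.
2. Every code within a small gap $\gamma$ of the $\epsilon=0$ capacity has effective length $2^{\Omega(1/\gamma)}$. At $\epsilon=0$, effective length $2^{O(1/\gamma)}$ suffices.
3. At $\epsilon=0$, the best rate at blocklength $n$ and error probability $1/n$ is $\Theta(1/\log n)$ below capacity.

The channel is built for this purpose, and we make no claim about the corresponding orders for the two examples in [1]. We know of no earlier finite memoryless network whose average-error capacity was shown not to be Hölder continuous. Under the maximal-error criterion, capacity can even be discontinuous in a cooperation rate [9], but the average-error sum-capacity in that setting is continuous [10]. Undecidability results such as [11] address a different question.

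The construction uses several known ideas. From [1] we take the reward for describing past noise to a receiver, and the link that is garbled when the transmitters disagree. We also use the theorem of Friedgut, Kalai and Naor [12], Håstad's noisy linearity test [13], and the use of oblivious transfer as a commitment [14]. An approximate symmetry that forces a spread over many scales appears in entanglement embezzlement [15] and in the timing of games [16]. Here the causality of feedback imposes such a spread on a channel code.

Section II gives the model and Section III the prior results that we need. Section IV contains the example and the main results. Section V concludes the paper.

## II. Definitions and Model

### A. Notations

Logarithms are to base 2, and $h_b$ is the binary entropy function. We write $\underline X=(X_1,\dots,X_n)$ and $X_{<t}=(X_1,\dots,X_{t-1})$. Intervals such as $[s,t)$ consist of integers when they refer to time.

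For a binary sequence $S$ and a set $A$ of indices, $S[A]=\bigoplus_{s\in A}S_s$. The symmetric difference of sets is denoted by $\triangle$. For a bit $\alpha$, the set $\alpha A$ is $A$ if $\alpha=1$ and is empty otherwise. A real function $f$ of a uniform binary sequence $S$ has Fourier coefficients $\hat f(A)=\mathbb E[f(S)(-1)^{S[A]}]$.

### B. Model

We use the model of [1]. A three-user IC-FB has finite alphabets, a memoryless forward channel from $(X_1,X_2,X_3)$ to $(Y_1,Y_2,Y_3)$, and a memoryless feedback channel from $(Y_1,Y_2,Y_3)$ to $(Z_1,Z_2,Z_3)$.

**Definition 1.** A code of blocklength $n$ has independent uniform messages $W_1,W_2,W_3$, of rates $R_i=H(W_i)/n$. The input of transmitter $i$ at time $t$ is a function of $(W_i,Z_{i,<t})$. Receiver $i$ estimates $W_i$ from $\underline Y_i$. The average probability that some estimate is wrong is $P_e$.

**Definition 2.** The feedback-capacity region is the closure of the set of rate-triples attained by sequences of codes with $P_e\to0$.

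## III. Background and Prior Results

Let $e$ be a $\{0,1\}$-valued function of independent symbols $D_1,\dots,D_n$. It has an orthogonal decomposition $e=\sum_I e_I$ over subsets $I$ of $\{1,\dots,n\}$, defined by
$$e_I=\mathbb E[e\mid (D_s)_{s\in I}]-\sum_{I'\subsetneq I}e_{I'}.$$
The variances $\mathbf P_I=\operatorname{Var}(e_I)$ form the *dependency spectrum* of $e$ [8]. Their sum is at most $1/4$.

**Definition 3.** The effective length of Boolean functions $e_1,\dots,e_n$ with spectra $\mathbf P_{t,I}$ is
$$\mathbf L=\frac1n\sum_{t=1}^n\sum_I|I|\,\mathbf P_{t,I}.$$

This is the quantity in [1, Definition 11], summed over the $n$ output bits.

**Lemma 1** ([12]). *There is an absolute constant $K$ with the following property. If $f:\{0,1\}^m\to\{\pm1\}$ satisfies $\sum_{|A|=1}\hat f(A)^2\ge1-\eta$, then $\Pr(f(S)\ne\pm(-1)^{S_i})\le K\eta$ for some $i$ and some fixed sign.*

**Lemma 2** ([13]). *Let $S_1,S_2$ be independent uniform binary sequences. Let $S_3=S_1\oplus S_2\oplus N$, where $N$ is an independent IID Bernoulli($\epsilon$) sequence. Then, for real functions $f_1,f_2,f_3$,*
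$$\mathbb E[f_1(S_1)f_2(S_2)f_3(S_3)]=\sum_A(1-2\epsilon)^{|A|}\hat f_1(A)\hat f_2(A)\hat f_3(A).$$

Lemma 2 follows by expanding the three functions in their Fourier series.

**Remark 1.** Without feedback, the capacity region is determined by the quantities $\frac1nI(\underline X_i;\underline Y_i)$ for independent inputs [17]. Suppose the transition law changes by at most $\epsilon\le1/2$ in total variation. By coupling the outputs and applying Fano's inequality, each quantity changes by at most $h_b(\epsilon)+\epsilon\log|\mathcal Y_i|$. So the behavior in Theorem 1 below requires feedback.

## IV. Main Results

Let $\mathcal V=\{0,1\}^3\cup\{*\}$, a set of nine elements. A *table* is a map $\mathcal V\to\{0,1\}$. The example uses two graphs on $\mathcal V$.

**Lemma 3.** *There are non-isomorphic Hamiltonian graphs $G^a,G^b$ on $\mathcal V$, each with 28 edges and no nontrivial automorphism, with the following property. Each has a distribution on its edges under which every edge has probability in $(0,1/9]$ and every vertex is covered with probability $2/9$.*

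*Proof.* Take the trees formed by three paths with a common endpoint, with lengths $(1,2,5)$ and $(1,3,4)$. They have nine vertices, are not isomorphic, and have no nontrivial automorphisms. Let $G^a,G^b$ be their complements, which have minimum degree 5.

By Ore's theorem [18], in a graph with $m$ vertices and minimum degree at least $(m+1)/2$, any two vertices are the ends of a Hamilton path. So every edge of our graphs lies on a Hamilton cycle. Choose a uniform Hamilton cycle, and then a uniform edge of it. ∎

**Example 1.** At each use, the channel draws the following independently:

- two uniform tables $T=(T^a,T^b)$, which make up 18 bits;
- edges $J^a$ of $G^a$ and $J^b$ of $G^b$, distributed as in Lemma 3;
- fair bits $\alpha,S_1,S_2,E$.

Let $O=(J^a,T^a|_{J^a},J^b,T^b|_{J^b})$. We call the four table entries in $O$ *revealed*. The inputs are as follows.

- Transmitter 1 sends nine bits $X_{11},X_{12},g,p_1,p_2,p_3,q,z^a,z^b$.
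- Transmitter 2 sends $U\in\{0,1\}^{18}$, bits $V$ and $X_{22}$, and two tables $\hat T=(\hat T^a,\hat T^b)$.
- Transmitter 3 sends bits $X_{33}$ and $X_{32}$. For each $c\in\{a,b\}$ it also names an edge of $G^c$ and a value for each endpoint.

Define the *claimed addresses* $\hat M^a,\hat M^b$ and the *new addresses* $M^a,M^b$ by
$$\begin{aligned}\hat M^a&=(p_1,p_2,p_3), & \hat M^b&=(q,\,X_{12},\,0),\\ M^a&=(g,\,p_1,\,X_{12}), & M^b&=(p_2,\;X_{12}\oplus\alpha p_3\oplus S_1,\;0).\end{aligned}\tag{1}$$
The channel applies four tests to the current inputs.

- **(T1)** For $c\in\{a,b\}$, the values named by transmitter 3 agree with $\hat T^c$ on the edge it names.
- **(T2)** For $c\in\{a,b\}$, $z^c=\hat T^c(\hat M^c)$.
- **(T3)** $q=\hat T^a(*)$.
- **(T4)** $X_{12}\oplus X_{22}\oplus X_{32}=0$.

Let $\Phi=1$ if some test fails, and $\Phi=0$ otherwise. The outputs are
$$\begin{aligned}Y_1&=\big(X_{11},\ \alpha,\ S_1,\ T^a(*),\ T^a(M^a),\ T^b(M^b)\big),\\ Y_2&=\big(U\oplus T,\ \alpha,\ S_2,\ \hat T,\ V\oplus(\Phi\wedge E)\big),\\ Y_3&=\big(X_{33},\ \alpha,\ S_1\oplus S_2,\ O\big).\end{aligned}$$
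The feedback is
$$Z_1=Y_1,\qquad Z_2=(U\oplus T,\alpha,S_2),\qquad Z_3=(X_{33},\alpha,S_3,O).$$
Here $S_3=S_1\oplus S_2\oplus N_\epsilon$, where $N_\epsilon$ is an independent Bernoulli($\epsilon$) bit and $\epsilon\in[0,1/2]$. Nothing else depends on $\epsilon$.

The tests play the following roles. Test (T1) makes transmitter 2 replay earlier tables. Test (T2) then makes transmitter 1 repeat the addresses at which it read those tables. The memoryless channel thus acquires two delay lines, $a$ and $b$, whose delays are chosen by the code. Test (T3) makes each delay on line $a$ span two consecutive earlier ones. Test (T4) makes the three transmitters track a parity, whose length grows with these nested delays.

The *gap* of a code for Example 1 is $19-\frac1nI(W_2;\underline Y_2)$. By Fano's inequality,
$$\text{gap}\le19-(1-P_e)R_2+1/n.\tag{2}$$
For fixed $W_3$, the bit $X_{32,t}$ is a Boolean function of the IID symbols $(\alpha_s,S_{3,s},O_s)$, $s<t$. By the spectrum and effective length of a code we mean those of these functions, averaged over $W_3$.

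**Theorem 1.** *The feedback-capacity region of Example 1 is $[0,1]\times[0,C(\epsilon)]\times[0,1]$, where $C(0)=19$. There is a constant $c_1>0$ such that, for $0<\epsilon\le1/4$,*
$$\frac{c_1}{\log(1/\epsilon)}\le C(0)-C(\epsilon)\le\frac{6}{\log(1/\epsilon)}.$$

**Theorem 2.** *There are constants $c_2,\gamma_0>0$ such that the following holds for all $\epsilon\in[0,1/2]$ and $0<\gamma\le\gamma_0$. Every code for Example 1 with gap at most $\gamma$ satisfies*
$$\frac1n\sum_{t=1}^n\ \sum_{|I|\ge2^{c_2/\gamma}}\mathbf P_{t,I}\ge\frac18,\qquad\text{and hence}\qquad \mathbf L\ge\frac18\,2^{c_2/\gamma}.$$
*Conversely, let $r\ge2$ be an integer and $\epsilon\le2^{-r}$. Then $(1,19-4/r,1)$ is achievable by codes with $\mathbf L\le2^r$.*

The lower bound is therefore not caused by a thin tail. At least half of the spectrum lies at exponential lengths.

**Corollary 1.** *In Example 1 with $\epsilon=0$, the largest $R_2$ over codes of blocklength $n$ with $P_e\le1/n$ is $19-\Theta(1/\log n)$.*

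The three statements are proved in Section IV-D.

### A. The Coding Scheme

**Lemma 4.** *Let $r\ge2$ be an integer and $\epsilon\le2^{-r}$. Then $(1,19-4/r,1)$ is achievable with $\mathbf L\le2^r$. If $\epsilon=0$, then at every blocklength $N\ge r^23^r$ there is a zero-error code with $R_2\ge19-20/r$.*

*Proof.* Users 1 and 3 send uncoded message bits in $X_{11}$ and $X_{33}$. User 2 sends its message in $U$ and $V$. We describe the other inputs over a block of length $N$. Variables with a nonpositive time index are taken to be zero. Put
$$j(t)=t\bmod r,\qquad a(t)=t-r3^{j(t)},$$
and call $j(t)$ the *level* of $t$. The map $a$ preserves levels.

Transmitter 2 recovers $T$ from its feedback and sends $\hat T_t=(T^a_{a(t)},T^b_{t-1})$. Transmitter 3 names the revealed edges and entries of these two tables, or anything if they do not exist. Transmitter 1 sends
$$\hat M^a_t=M^a_{a(t)},\qquad z^a_t=T^a_{a(t)}(M^a_{a(t)}),\qquad g_t=T^a_{a(t)+1}(*).$$
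This is causal because $a(t)+1<t$. If $j(t)\ge1$, it also sends $\hat M^b_t=M^b_{t-1}$ and $z^b_t=T^b_{t-1}(M^b_{t-1})$. If $j(t)=0$, it sets $q_t=X_{12,t}=z^b_t=0$.

Let $t>r3^r$ and $j(t)\ge1$. Tests (T1) and (T2) pass by construction. Put $s=t-1$. By (1),
$$q_t=p_{2,s}=p_{1,a(s)}=g_{a(a(s))}=T^a_{a(a(a(s)))+1}(*).$$
The last time index is $t-3r3^{j(t)-1}=a(t)$, so (T3) passes.

For every $t$ with $j(t)\ge1$, (1) also gives
$$X_{12,t}=X_{12,s}\oplus\alpha_sX_{12,a(s)}\oplus S_{1,s},\qquad s=t-1.$$
Both $s$ and $a(s)$ have level $j(t)-1$. By induction on the level, $X_{12,t}=S_1[A_t]$, where $A_t$ lies in a fixed set of fewer than $2^{j(t)}$ earlier times. The set $A_t$ is determined by the bits $\alpha$ at those times, so all transmitters know it.

Transmitters 2 and 3 send $X_{22,t}=S_2[A_t]$ and $X_{32,t}=S_3[A_t]$. Then (T4) fails with probability at most $2^{j(t)}\epsilon$. Each $X_{32,t}$ depends on fewer than $2^r$ symbols, so $\mathbf L\le2^r$.

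Receiver 2 learns $T_s$, and hence $U_s$, for all $s\le N-r3^r$. The sequence $\underline V$ meets the additive noise $\Phi_t\wedge E_t$, which is independent of the messages. Over $r$ consecutive times after $r3^r$, the entropy of this noise is at most
$$1+\sum_{j=1}^{r-1}h_b(2^{j-1}\epsilon)\le1+\sum_{i\ge2}2^{-i}(i+2)=3.5 .$$
Independent repetitions of the block form a memoryless channel for user 2. For large $N$, the channel coding theorem shows that $R_2=19-4/r$ is achievable.

If $\epsilon=0$, one block delivers at least $19(N-r3^r)-N/r$ bits without error, at known positions. This gives the second claim. ∎

### B. The Structure of Near-Optimal Codes

Fix a code with gap at most $\gamma$, and let $\Xi=(W_1,W_3,\underline\alpha)$. No transmitter's feedback depends on the inputs of another transmitter. So, given $\Xi$, the inputs of transmitters 1, 2 and 3 at time $t$ are functions of
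$$(T_{<t},S_{1,<t}),\qquad(W_2,T_{<t},S_{2,<t}),\qquad(O_{<t},S_{3,<t}),\tag{3}$$
respectively. These functions depend on $\Xi$ only through $(W_1,W_3,\alpha_{<t})$. Define
$$d_t(\xi)=\big[18-H(\hat T_t\mid\hat T_{<t},\Xi=\xi)\big]+\Pr(\Phi_t=1\mid\Xi=\xi).$$
Both terms are nonnegative.

**Lemma 5.** $I(W_2;\underline Y_2)\le19n-\sum_t\mathbb E\,d_t(\Xi)$.

*Proof.* Since $\Xi$ is independent of $W_2$,
$$I(W_2;\underline Y_2)\le H(\underline Y_2\mid\Xi)-H(\underline Y_2\mid\Xi,W_2).$$
The first term is at most $20n+H(\underline{\hat T}\mid\Xi)$.

The pair $(W_2,\underline Y_2)$ determines the inputs of transmitter 2. Hence it determines $\underline T$, $\underline S_2$ and every $\Phi_t\wedge E_t$. The bits $\underline E$ are never fed back, so they are independent of $(\Xi,W_2,\underline T,\underline S_2,\underline\Phi)$. The second term is therefore at least $19n+\sum_t\Pr(\Phi_t=1)$. The chain rule for $H(\underline{\hat T}\mid\Xi)$ completes the proof. ∎

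Let $\delta>0$ be a sufficiently small absolute constant. The constants hidden in $O(\delta)$ below are absolute. Given $\Xi=\xi$, call $t$ *good* if $d_t(\xi)\le\delta$. Let $\mathcal G$ be the set of good times, and let $B=n-|\mathcal G|$. Lemma 5 and Markov's inequality give
$$\mathbb E B\le\gamma n/\delta.\tag{4}$$
In the next three lemmas and their proofs, $\xi$ is fixed and all probabilities are conditional on $\Xi=\xi$.

**Lemma 6.** *There are injective maps $a,b:\mathcal G\to\{1,\dots,n\}$, with $a(t),b(t)<t$, and fixed tables $\sigma^a_t,\sigma^b_t$, with the following property. For every good $t$, with probability $1-O(\delta)$,*
$$\hat T^a_t=T^a_{a(t)}\oplus\sigma^a_t,\quad \hat T^b_t=T^b_{b(t)}\oplus\sigma^b_t,\quad \hat M^a_t=M^a_{a(t)},\quad \hat M^b_t=M^b_{b(t)}.$$

*Proof.* See Appendix A. ∎

For fixed $T_{<t}$, let $u_A$ be the squared Fourier coefficient at $A$ of $(-1)^{X_{12,t}}$, as a function of $S_{1,<t}$. For fixed $O_{<t}$, let $v_A$ be that of $(-1)^{X_{32,t}}$, as a function of $S_{3,<t}$.

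**Lemma 7.** *For every good $t$ there is a set $A_t\subseteq[1,t)$ such that:*

1. *$X_{12,t}\oplus S_1[A_t]$ equals a function of the tables with probability at least $1-4\delta$;*
2. *$\mathbb E\,v_{A_t}\ge1-16\delta$;*
3. *$\epsilon|A_t|\le1/4$.*

*Proof.* See Appendix B. ∎

Whether $t$ is good, and the values of $a(t)$, $b(t)$ and $A_t$, are read off from the functions in (3) up to time $t$. They therefore depend only on $(W_1,W_3,\alpha_{<t})$.

**Lemma 8.** *Suppose that $t$, $s=b(t)$ and $a(s)$ are good. Then*
$$a(t)<a(a(s))<a(s)<s<t\qquad\text{and}\qquad A_t=A_s\,\triangle\,\alpha_sA_{a(s)}\,\triangle\,\{s\}.$$

*Proof.* Apply Lemma 6 at the three good times and use (1). With probability $1-O(\delta)$,
$$q_t=p_{2,s}=p_{1,a(s)}=g_{a(a(s))},\qquad X_{12,t}=X_{12,s}\oplus\alpha_sX_{12,a(s)}\oplus S_{1,s}.$$

By the first relation and (T3), $g_{a(a(s))}=T^a_{a(t)}(*)\oplus\sigma^a_t(*)$ with probability greater than $1/2$. An input is independent of the tables drawn at the same time or later. Hence $a(t)<a(a(s))$.

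By the second relation and Lemma 7, the parity of $\underline S_1$ over $A_t\triangle A_s\triangle\alpha_sA_{a(s)}\triangle\{s\}$ equals a function of the tables with probability greater than $1/2$. Since $\underline S_1$ is independent of the tables, this set is empty. ∎

### C. Counting Over Scales

Expectations are now taken over $\Xi$. The next lemma is the main step of the converse.

**Lemma 9.** *For every integer $m\ge1$,*
$$\mathbb E\,\big|\{t\in\mathcal G:\ |A_t|\ge(3/2)^m-1\}\big|\ge n\,(1-15m\gamma/\delta).$$

*Proof.* For good $t$, define the window $\mathcal I_t=[a(t),t)$ and the size $K_t=1+|A_t\cap\mathcal I_t|$. We show that no range of sizes from $k$ to $3k/2$ contains many times. Let
$$\mathcal G'=\{s\in\mathcal G:a(s)\in\mathcal G\}.$$
Since $a$ is injective, $|\mathcal G\setminus\mathcal G'|\le B$.

*Step 1: sizes grow along $b$.* Call $s\in\mathcal G'$ *active* if
$$\big|(A_s\triangle\alpha_sA_{a(s)})\cap\mathcal I_{a(s)}\big|\ge\tfrac12\big|A_{a(s)}\cap\mathcal I_{a(s)}\big|.$$
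By the triangle inequality, this holds for at least one of the two values of $\alpha_s$. Everything else in the condition is determined by $(W_1,W_3,\alpha_{<s})$. Given these variables, a time $s\in\mathcal G'$ is thus active with probability at least $1/2$.

Let $t$ be good with $s=b(t)\in\mathcal G'$. By Lemma 8, the sets $\mathcal I_{a(s)}$, $\mathcal I_s$ and $\{s\}$ are disjoint subsets of $\mathcal I_t$. Since $A_{a(s)}\subseteq[1,a(s))$ and $A_s\subseteq[1,s)$, the same lemma gives $A_t\cap\mathcal I_s=A_s\cap\mathcal I_s$ and $s\in A_t$. Therefore
$$K_t\ge K_s,\qquad\text{and}\qquad K_t\ge K_s+\tfrac12K_{a(s)}\ \text{ if $s$ is active}.\tag{5}$$

*Step 2: few times can cross a threshold.* For real $\theta>0$, let
$$\mathcal S_\theta=\{s\in\mathcal G':K_s<\theta\le K_s+\tfrac12K_{a(s)}\},\qquad \mathcal H=\{t\in\mathcal G:K_t\ge\theta\}.$$
Let $\nu$ be the number of active elements of $\mathcal S_\theta$. Together with $\mathcal H\cap\mathcal G'$, they form a set of at least $|\mathcal H|-B+\nu$ times.

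Since $b$ is injective, at most $B$ of these times lie outside $b(\mathcal G)$. By (5), the preimages under $b$ of all the others lie in $\mathcal H$. Hence $|\mathcal H|\ge|\mathcal H|+\nu-2B$, that is, $\nu\le2B$.

Whether $s\in\mathcal S_\theta$ is determined by $(W_1,W_3,\alpha_{<s})$. Step 1 then gives
$$\mathbb E|\mathcal S_\theta|\le2\,\mathbb E\nu\le4\,\mathbb EB.\tag{6}$$

*Step 3: each scale holds few times.* Fix a real $k\ge1$, and let
$$\mathcal U=\{s\in\mathcal G':K_{a(s)}<k\le K_s\},\qquad \mathcal D=\{s\in\mathcal G':K_s<k\le K_{a(s)}\}.$$
An element of $\mathcal D$ lies in $\mathcal S_k$ if $K_s\ge k/2$, and in $\mathcal S_{k/2}$ otherwise. Since $a$ is injective,
$$|\mathcal U|-|\mathcal D|=|\{s\in\mathcal G':K_s\ge k\}|-|\{s\in a(\mathcal G'):K_s\ge k\}|\le|\mathcal G\setminus a(\mathcal G')|\le B.$$
So $\mathbb E|\mathcal U|\le9\,\mathbb EB$ by (6).

A good time $s$ with $k\le K_s<3k/2$ lies in $\mathcal G\setminus\mathcal G'$, in $\mathcal U$, or in $\mathcal S_{3k/2}$. The expected number of such times is therefore at most $14\,\mathbb EB$.

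Apply this with $k=(3/2)^i$ for $i=0,\dots,m-1$. In expectation, all but $(14m+1)\,\mathbb EB$ times are good and have $K_t\ge(3/2)^m$. The lemma follows from (4) and $|A_t|\ge K_t-1$. ∎

### D. Proofs of the Main Results

*Proof of Theorem 1.* Apart from $X_{11}$, the output $Y_1$ has the same law for all inputs. The same holds for $Y_3$ apart from $X_{33}$. So $R_1,R_3\le1$.

In any code we may fix values of $W_1,W_3$ that do not increase the error probability of user 2. Transmitters 1 and 3 can then follow these fixed strategies while sending uncoded bits in $X_{11},X_{33}$. The region is therefore a box.

Lemma 5 and Fano's inequality give $C(\epsilon)\le19$. Lemma 4 gives $C(0)=19$ as $r\to\infty$. With $r=\lfloor\log(1/\epsilon)\rfloor$, it also gives the upper bound on the loss.

For the lower bound, take $m=2\lceil\log(1/\epsilon)\rceil$. Then $(3/2)^m-1\ge1/\epsilon-1>1/(4\epsilon)$. By Lemma 7, the set counted in Lemma 9 is empty. So every code has gap at least
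$$\frac{\delta}{15m}\ge\frac{\delta}{60\log(1/\epsilon)}.$$
By (2), the theorem holds with $c_1=\delta/60$. ∎

*Proof of Theorem 2.* The achievability is Lemma 4. For the lower bound, take $m=\lfloor\delta/(60\gamma)\rfloor$ and $k=(3/2)^m-1$. For suitable $c_2$ and $\gamma_0$, we have $k\ge2^{c_2/\gamma}$.

By Lemma 9, an expected fraction of at least $3/4$ of the times are good with $|A_t|\ge k$. At these times Lemma 7 gives $\mathbb E[v_{A_t}\mid\Xi]\ge2/3$. So the average over $t$ of $\mathbb E\sum_{|A|\ge k}v_A$ is at least $1/2$.

For fixed $W_3$, consider the part of $(-1)^{X_{32,t}}$ formed by the Fourier terms in $S_3$ with $|A|\ge k$. It is orthogonal to every function of fewer than $k$ feedback symbols. Its squared norm is thus at most the total variance of the components of $(-1)^{X_{32,t}}$ with $|I|\ge k$. Passing from $\pm1$ values to $\{0,1\}$ values divides variances by 4, which gives the bound $1/8$. ∎

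*Proof of Corollary 1.* Let $n\ge2$ and $m=2\lceil\log n\rceil$. Since $|A_t|\le n-1$, the set counted in Lemma 9 is empty. The gap is therefore at least $\delta/(60\log n)$, and (2) gives the converse. For achievability at large $n$, use the zero-error code of Lemma 4 with $r=\lfloor\frac14\log n\rfloor$. ∎

**Remark 2.** The noise $N_\epsilon$ may instead be placed in $Y_3$, with noiseless feedback $Z_3=Y_3$, as in the first example of [1]. The proofs do not change.

## V. Conclusion

We constructed a three-user IC-FB in which feedback noise $\epsilon$ costs a rate of order $1/\log(1/\epsilon)$, and in which the required effective length is exponential in the inverse gap to capacity. The qualitative statements of [1] therefore have no polynomial versions that hold for all channels in their model. We do not know whether some finite IC-FB has a loss that vanishes still more slowly, or whether two users suffice.

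## Appendix A: Proof of Lemma 6

Fix a good $t$. For a set $D$ of entries of the tables drawn before $t$, let $\pi(D)$ be the probability that all of them are revealed. By Lemma 3, $\pi(D)=2/9$ if $|D|=1$, and $\pi(D)\le1/9$ if $|D|\ge2$.

For a function $f$ of $T_{<t}$, conditioning on $O_{<t}$ keeps exactly the Fourier terms whose entries are all revealed. Hence
$$\mathbb E\big[\mathbb E[f\mid O_{<t}]^2\big]=\sum_D\pi(D)\hat f(D)^2.\tag{7}$$
We treat line $a$. The proof for line $b$ is the same.

*Step 1: each output entry copies one earlier entry.* For $i\in\mathcal V$, let
$$F_i=(-1)^{\hat T^a_t(i)},\qquad f_i=\mathbb E[F_i\mid T_{<t}],\qquad w_i=\sum_{|D|=1}\hat f_i(D)^2.$$
The sequence $\underline S_3$ is independent of $(W_2,\underline T,\underline S_2,\underline O)$. By (3), the conditional mean of $F_i$ given the feedback of transmitter 3 is therefore $\mu_i=\mathbb E[f_i\mid O_{<t}]$.

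By (T1), transmitter 3 predicts $F_i$ at two distinct vertices of its choice, each with probability at least $1-\delta$. By the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E\mu_i^2\ge2(1-2\delta)^2\ge2-8\delta.$$
Since $t$ is good, $\sum_i(1-H(F_i))\le\delta$. Pinsker's inequality then gives $\sum_i(\mathbb EF_i)^2\le2\delta$. Now (7) yields
$$2-8\delta\le2\delta+\sum_i\Big[\tfrac29w_i+\tfrac19(1-w_i)\Big]=2+2\delta-\tfrac19\sum_i(1-w_i).$$
So $1-w_i\le90\delta$ for each $i$.

Let $\ell_i$ be the sum of the Fourier terms of $f_i$ with $|D|=1$. Then $\mathbb E(F_i-\ell_i)^2=1-w_i$. The Boolean function $\operatorname{sgn}\ell_i$, with $\operatorname{sgn}0=1$, is pointwise at least as close to $\ell_i$ as $F_i$ is. Hence it differs from $F_i$ with probability at most $90\delta$, and it satisfies the hypothesis of Lemma 1 with $\eta=90\delta$.

We obtain positions $\beta_i$ in the earlier tables and a fixed table $\sigma^a_t$. With probability $1-O(\delta)$, for all $i$, the bit $\hat T^a_t(i)\oplus\sigma^a_t(i)$ equals the entry at $\beta_i$.

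*Step 2: the nine positions form one table, in the right order.* Let $\mathcal B$ be the event that no edge $\{i,i'\}$ of $G^a$ has both $\beta_i$ and $\beta_{i'}$ revealed. On $\mathcal B$, transmitter 3 must guess an unrevealed entry, and is wrong with conditional probability at least $1/2$. Step 1 and (T1) thus give $\Pr(\mathcal B)=O(\delta)$.

The event $\mathcal B$ is determined by the edges drawn for at most nine tables. Its probability is therefore either zero or at least an absolute positive constant. For small $\delta$, it is zero.

The number of $i$ for which $\beta_i$ is revealed is then always at least 2. Its mean is $9\cdot\frac29=2$, so it always equals 2. This number is a sum of independent contributions, one from each table, so each contribution is constant.

For a given table, let $\lambda(x)$ be the number of $i$ for which $\beta_i$ is entry $x$ of that table. Then $\lambda(x)+\lambda(y)$ is the same for all edges $\{x,y\}$ of its graph. The graph has a cycle of odd length through all its vertices, so $\lambda$ is constant. As there are only nine positions $\beta_i$, they are the nine entries of a single table.

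Since $\Pr(\mathcal B)=0$, the bijection $\beta_i\mapsto i$ takes every edge of that table's graph to an edge of $G^a$. Both graphs have 28 edges, so this is an isomorphism. By Lemma 3, the table is $T^a_s$ for some $s<t$, and the bijection is the identity. Set $a(t)=s$.

*Step 3: the map is injective.* Suppose that $a(t')=a(t)$ for a good $t'<t$. Then $\hat T^a_{t'}(*)$ predicts $\hat T^a_t(*)$ with error probability $O(\delta)$. So $H(\hat T_t\mid\hat T_{<t})\le17+h_b(O(\delta))$. For small $\delta$, this contradicts the fact that $t$ is good.

*Step 4: the claimed address is the true one.* Transmitter 1 reads $T^a_s$ only at $*$ and at $M^a_s$, and it knows $M^a_s$. Given all its feedback, the other entries of $T^a_s$ are uniform. Therefore
$$\tfrac12\Pr(\hat M^a_t\ne M^a_s)\le\Pr\big(z^a_t\ne(T^a_s\oplus\sigma^a_t)(\hat M^a_t)\big).$$
By (T2) and Steps 1 and 2, the right side is $O(\delta)$. ∎

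## Appendix B: Proof of Lemma 7

Fix a good $t$, and let $\rho=1-2\epsilon$. By Parseval's identity, $u=(u_A)$ and $v=(v_A)$ are probability vectors. They are functions of $T_{<t}$ and $O_{<t}$, respectively.

Condition on $(W_2,T_{<t},O_{<t})$ and apply Lemma 2 to the three bits in (T4), written with values $\pm1$. The squared Fourier coefficients of $(-1)^{X_{22,t}}$ sum to one. Since (T4) fails with probability at most $\delta$, the Cauchy–Schwarz inequality gives
$$1-4\delta\le(1-2\delta)^2\le\mathbb E\sum_A\rho^{2|A|}u_Av_A\le\mathbb E\langle u,v\rangle.\tag{8}$$

By (7), the maximal correlation of $T_{<t}$ and $O_{<t}$ is at most $\sqrt{2/9}<1/2$. Hence
$$\operatorname{Cov}(u_A,v_A)\le\tfrac14(\operatorname{Var}u_A+\operatorname{Var}v_A).$$
Let $\bar u=\mathbb Eu$ and $\bar v=\mathbb Ev$. Summing over $A$, and using $\|u\|_2,\|v\|_2\le1$, gives
$$\mathbb E\langle u,v\rangle\le\langle\bar u,\bar v\rangle+\tfrac14\big(2-\|\bar u\|_2^2-\|\bar v\|_2^2\big)\le\tfrac12\big(1+\langle\bar u,\bar v\rangle\big).$$
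With (8), this yields $\langle\bar u,\bar v\rangle\ge1-8\delta$. So some set $A_t\subseteq[1,t)$ has $\bar u_{A_t}\ge1-8\delta$. We check the three claims.

1. The Fourier coefficient of $(-1)^{X_{12,t}}$ at $A_t$ has mean absolute value at least $1-8\delta$. Its sign is a function of the tables, and equals $(-1)^{X_{12,t}\oplus S_1[A_t]}$ with probability at least $1-4\delta$.
2. We have $\langle\bar u,\bar v\rangle\le\bar v_{A_t}+8\delta$, so $\bar v_{A_t}\ge1-16\delta$.
3. By (8), $1-4\delta\le\rho^{2|A_t|}+8\delta$. Thus $e^{-4\epsilon|A_t|}\ge1-12\delta\ge e^{-1}$, and $\epsilon|A_t|\le1/4$. ∎

## References

[1] M. Heidari, F. Shirani and S. S. Pradhan, "Bounds on the effective-length of optimal codes for interference channel with feedback," arXiv:1801.05294, 2018.

[2] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

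[3] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[4] G. Dueck, "A note on the multiple access channel with correlated sources," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[5] A. B. Wagner, B. G. Kelly and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] F. Shirani and S. S. Pradhan, "Finite block-length gains in distributed source coding," in *Proc. IEEE ISIT*, 2014.

[7] A. Padakandla, "Communicating correlated sources over MAC and interference channels I: Separation-based schemes," arXiv:1601.07091.

[8] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding in multi-terminal communications," arXiv:1702.01376.

[9] P. Noorzad, M. Effros and M. Langberg, "Can negligible cooperation increase network reliability?" arXiv:1601.05769.

[10] P. Noorzad, M. Effros and M. Langberg, "Can negligible cooperation increase network capacity? The average-error case," arXiv:1801.03655.

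[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[12] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[13] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[14] J. Kilian, "Founding cryptography on oblivious transfer," in *Proc. ACM STOC*, 1988.

[15] W. van Dam and P. Hayden, "Universal entanglement transformations without communication," *Phys. Rev. A*, vol. 67, 2003.

[16] S. K. Jakobsen, T. B. Sørensen and V. Conitzer, "Timeability of extensive-form games," in *Proc. ITCS*, 2016.

[17] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Inf. Theory*, 1971.

[18] O. Ore, "Hamilton connected graphs," *J. Math. Pures Appl.*, vol. 42, 1963.
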